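\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When joint minimization identifies the scale\\ of a product geometric median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric median on a product space depends on the weights given to the factors. You (2026) showed that if the weights have a fixed sum, minimizing the median loss over location and weights keeps only one factor. We determine exactly when this happens, and when the same loss identifies the scale. For any number of factors and any closed constraint on the weights, we give a necessary and sufficient condition for collapse. For factors with convex distance functions, we give a necessary and sufficient condition for the optimal scale to be unique under every integrable law with nonconstant marginals. If the constraint fixes a power mean of order $s$ of the square roots of the weights, then the scale collapses for $s\ge2$, can have infinitely many optimal values for $1\le s<2$, and is unique and interior for $s<1$. Among complete Riemannian manifolds, the last conclusion holds precisely for simply connected factors without focal points. Equivariance under changes of units forces $s=0$. For this choice we give an iteration that at least halves the optimality gap at each step, a joint central limit theorem in which uniqueness and nonsingularity are proved, and a constrained version with asymptotic breakdown point $1/2$.
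\end{abstract}

\section{Introduction}

The geometric median, a minimizer of expected distance, is a standard robust center for data in Euclidean spaces and on manifolds \citep{lr91,fvj09}. When an observation has several components, each in its own space, the distance must be assembled from the distances in those spaces. The median objective does not split into a sum over the components \citep{py26}, so their relative weights affect the answer.

\citet{you26} considers two factors with distances $d_1,d_2$ and the loss
\[
 F_\alpha(m)=E\bigl[\{\alpha d_1(m_1,Z_1)^2+(2-\alpha)d_2(m_2,Z_2)^2\}^{1/2}\bigr],
 \qquad 0<\alpha<2.
\]
The main theorem of that paper says that joint minimization in $(m,\alpha)$ sends $\alpha$ to an endpoint, because the loss is concave in $\alpha$. The same holds for several factors whose weights have a fixed sum. The paper concludes that the raw loss cannot identify the scale and develops three other procedures. One of them, a balance equation, estimates location and scale simultaneously. Its root is shown to be unique at a fixed location, while joint uniqueness and nonsingularity of the Jacobian are assumed.

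Some constraint on the weights is unavoidable, since shrinking all of them reduces the loss. A fixed sum is only one possibility. We therefore ask: for which constraints, and on which manifolds, does joint minimization identify the scale?

Both parts of the question have exact answers, and a small change of constraint reverses the conclusion. On a product of two Hadamard manifolds, for example, the function
\begin{equation}\label{eq:intro}
 \alpha\longmapsto\frac{\min_mF_\alpha(m)}{\{\alpha(2-\alpha)\}^{1/4}}
\end{equation}
has exactly one minimizer in $(0,2)$ for every integrable law with nonconstant marginals. Minimizing \eqref{eq:intro} amounts to minimizing the raw loss with the product of the weights fixed. The law may have atoms and its median need not be unique. The reason is that the minimized loss, although concave in the weights, is convex in their square roots. We obtain four groups of results.

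\begin{enumerate}
\item \textbf{Classification of constraints.} Among all closed constraints, we characterize those that always collapse. For factors with convex distance functions, we characterize those that always give a unique scale, and those that also keep every factor and respect changes of units (Theorem~\ref{thm:main}).

\item \textbf{Two sharp thresholds.} For power means of order $s$, collapse for all laws begins at $s=2$, which is the case in \citet{you26}. Uniqueness for all laws ends at $s=1$. Strictly between these values, on Euclidean factors, any nonempty finite set of scales can be the solution set (Theorem~\ref{thm:phase}).

\item \textbf{The exact geometric condition.} If one Riemannian factor has a nonconvex distance function, then for every $s<2$ some law with three atoms has two optimal scales (Theorem~\ref{thm:geometry}).

\item \textbf{Computation and inference.} For the geometric mean constraint we prove a convergence rate that does not depend on the data, consistency, and joint asymptotic normality. We show that a single outlier defeats every fixed power constraint, and we repair this with a data-dependent one.
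\end{enumerate}

Several ingredients have earlier sources. The closest estimator is that of \citet{rv07}, who minimize a sum of Mahalanobis distances in Euclidean space under a determinant constraint. Power constraints on feature weights are used in clustering \citep{hnrl05,am26}; there the loss is additive over features, and the optimal weights are explicit functions of marginal dispersions. Our convexity argument is a metric version of the substitution $(\mu,\sigma)\mapsto(\mu/\sigma,1/\sigma)$ for location--scale likelihoods \citep{pratt81}. Optimizing a norm against a geometric mean or a determinant goes back to \citet{loz69} and \citet{lewis78}, and our iteration is analogous to that of \citet{cp15} for Lewis weights. One of our examples starts from the representation of $\ell_s$ norms by stable laws \citep{bdk66}.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} contains the classification and the thresholds, and Section~\ref{sec:geometry} the geometric converse. Section~\ref{sec:volume} studies the resulting estimator. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

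\section{Setup and convexity of the factors}\label{sec:setup}

\subsection{Scales and normalizations}

Let $K\ge2$, and let $(M_j,d_j)$, $1\le j\le K$, be geodesic metric spaces with compact closed balls and more than one point. Complete connected Riemannian manifolds are the main examples. Put $\M=M_1\times\cdots\times M_K$ and $\R_+=[0,\infty)$. A \emph{scale} $a\in\R_+^K$ defines
\[
 d_a(m,z)=\Bigl\{\sum_{j=1}^Ka_j^2d_j(m_j,z_j)^2\Bigr\}^{1/2},\qquad m,z\in\M.
\]
Thus $a_j$ is the square root of the weight of the $j$th factor. Products, quotients and inequalities of vectors are coordinatewise. We write $e_j$ for the coordinate vectors and $\one=(1,\ldots,1)$.

A \emph{normalization} is a nonempty closed set $A\subset\R_+^K$ with $0\notin A$. For a probability vector $\omega>0$ and $s\in\R$, the \emph{power normalization} is $A_s=\{a\in\R_+^K:N_s(a)=1\}$, where
\[
 N_s(a)=\Bigl(\sum_j\omega_ja_j^s\Bigr)^{1/s}\quad(s\ne0),
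 \qquad N_0(a)=\prod_ja_j^{\omega_j}.
\]
For $s<0$ we set $N_s(a)=0$ if a coordinate vanishes. The scales $(\sqrt\alpha,\sqrt{2-\alpha})$ of \citet{you26}, with their endpoints, form $A_2$ for $\omega=(1/2,1/2)$. We call $A_0$ a \emph{volume normalization}, because it preserves Riemannian volume when $\omega_j$ is proportional to $\dim M_j$.

\subsection{Convex factors}\label{sec:convex}

Following \citet{tak70}, we call a factor $(M,d)$ \emph{convex} if for all $p,p'\in M$ and $t\in[0,1]$ there is $p_t\in M$ such that
\begin{equation}\label{eq:tak}
 d(p_t,x)\le(1-t)d(p,x)+t\,d(p',x)\qquad\text{for all }x\in M.
\end{equation}
Finite-dimensional normed spaces, Hadamard manifolds and proper CAT(0) spaces are convex.

A factor is \emph{Riemannian} if it is a closed subset of a complete connected smooth Riemannian manifold and carries the ambient distance. As always, it must be geodesic for this distance. Taking $x=p$ and $x=p'$ in \eqref{eq:tak} puts $p_t$ on a minimizing geodesic, at fraction $t$ of its length. Short geodesics are unique and convexity on an interval is a local property. Hence a Riemannian factor is convex exactly when every $d(\cdot,x)$ is convex along its geodesics.

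A complete connected manifold is convex exactly when it is simply connected and has no focal points. Indeed, convex distance functions make all geodesics minimizing and all balls strongly convex. The convexity radius is the smaller of the focal radius and a quarter of the infimal length of a geodesic loop \citep[Theorem~2.6]{dib17}, so there are neither focal points nor loops. Conversely, on a simply connected manifold without focal points, $d^2$ is smooth and $d(\cdot,x)^2$ has positive definite Hessian \citep[Lemma~2.3]{dib17}. Since $\nabla d$ lies in the kernel of $\nabla^2d$, it follows that, away from $x$,
\begin{equation}\label{eq:hess}
 \nabla^2d(\cdot,x)\ge0,\qquad \ker\nabla^2d(\cdot,x)=\R\,\nabla d(\cdot,x).
\end{equation}
Such manifolds can have regions of positive curvature \citep{gul75}. Convexity is assumed below only where it is stated.

\subsection{Population and empirical profiles}

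Let $\cP$ be the set of laws of $Z=(Z_1,\ldots,Z_K)\in\M$ that have a finite first moment and for which no $Z_j$ is almost surely constant. For $P\in\cP$, define
\[
 F_a(m)=E[d_a(m,Z)],\qquad \varphi(a)=\min_{m\in\M}F_a(m),\qquad
 S_A(P)=\argmin_{a\in A}\varphi(a).
\]
The minimum over $m$ is attained because closed balls are compact. We call its minimizers \emph{medians at $a$}, the function $\varphi$ the \emph{profile}, and the elements of $S_A(P)$ \emph{optimal scales}. A pair $(m,a)$ minimizes the loss over $\M\times A$ exactly when $a$ is optimal and $m$ is a median at $a$. Empirical laws with nonconstant marginals belong to $\cP$, so results for all $P\in\cP$ also cover samples.

\begin{lemma}[Extreme profiles]\label{lem:extreme}
Let $P\in\cP$ and $c_j=\min_pE[d_j(p,Z_j)]>0$. The profile is continuous, nondecreasing in each coordinate and homogeneous of degree one, and
\begin{equation}\label{eq:extreme}
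 \Bigl(\sum_jc_j^2a_j^2\Bigr)^{1/2}\le\varphi(a)\le\sum_jc_ja_j.
\end{equation}
In particular, $S_A(P)$ is nonempty and compact. Conversely, for every vector $c>0$, each of the two bounds in \eqref{eq:extreme} is a positive multiple of the profile of a finitely supported law in $\cP$.
\end{lemma}

\section{When joint learning of the scale succeeds}\label{sec:main}

We will see that the two extreme profiles decide the behavior of a normalization. The lower one decides collapse and the upper one decides uniqueness.

\subsection{A two-sided bound for the profile}

For $a\ne0$ and a median $m$ at $a$, the \emph{share} of factor $j$ in the loss is
\[
 q_j(a)=\frac1{\varphi(a)}E\left[\frac{a_j^2d_j(m_j,Z_j)^2}{d_a(m,Z)}\right],
\]
with $0/0=0$. The shares sum to one, and $q_j(a)>0$ exactly when $a_j>0$.

\begin{proposition}[Two-sided bound]\label{prop:two}
Let $P\in\cP$ and $a\ne0$, and let $b\in\R_+^K$ vanish wherever $a$ does. With sums over $\{j:a_j>0\}$,
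\begin{equation}\label{eq:upper}
 \frac{\varphi(b)}{\varphi(a)}\le\Bigl\{\sum_jq_j(a)\frac{b_j^2}{a_j^2}\Bigr\}^{1/2}.
\end{equation}
If all factors are convex, then $x\mapsto\varphi(|x_1|,\ldots,|x_K|)$ is a norm on $\R^K$. Every subgradient $g$ of this norm at $a$ satisfies $g_j=\varphi(a)q_j(a)/a_j$ whenever $a_j>0$, and
\begin{equation}\label{eq:lower}
 \frac{\varphi(b)}{\varphi(a)}\ge\sum_jq_j(a)\frac{b_j}{a_j}.
\end{equation}
\end{proposition}

Inequality \eqref{eq:upper} is a form of the concavity used by \citet{you26}. The two bounds agree to first order at $b=a$. Thus, for convex factors, $\varphi$ is differentiable at every $a>0$ and the shares do not depend on the choice of median, even if the median is an atom of $P$.

\subsection{Arbitrary normalizations}

For a normalization $A$, let $\lambda_j=\inf\{t>0:te_j\in A\}\in(0,\infty]$, and put $1/\infty=0$. We will use the following condition, which involves neither the law nor the factors:
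\begin{equation}\label{eq:L}
 \text{for every }c>0,\text{ the function }\ip c\cdot\text{ has a unique minimizer }a[c]\text{ on }A.\tag{L}
\end{equation}
Suppose that optimal scales are unique. We call $A$ \emph{unit equivariant} if, for all $P\in\cP$ and $u>0$, replacing each $d_j$ by $u_jd_j$ changes the optimal scale from $a$ to a scale $a'$ with $ua'$ proportional to $a$. The selected metric then changes by a constant factor, and its medians stay the same.

\begin{theorem}[Classification of normalizations]\label{thm:main}
Let $A$ be a normalization.
\begin{enumerate}[label=(\roman*)]
\item Every $P\in\cP$ has an optimal scale on a coordinate axis if and only if
\begin{equation}\label{eq:collapse}
 \sum_ja_j^2/\lambda_j^2\ge1\qquad\text{for all }a\in A.
\end{equation}
\item Let all factors be convex. Every $P\in\cP$ has exactly one optimal scale if and only if \eqref{eq:L} holds. In that case the scales that are optimal for some law are exactly the $a[c]$ with $c>0$.
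\item Let all factors be convex, and let \eqref{eq:L} hold with $a[c]>0$ for all $c>0$. Then $A$ is unit equivariant if and only if, for some probability vector $\omega>0$ and some $t>0$,
\[
 tA_0\subset A\subset\{a:N_0(a)\ge t\}.
\]
In that case $S_A(P)=tS_{A_0}(P)$ for every $P\in\cP$.
\end{enumerate}
\end{theorem}

A fixed sum of weights gives equality in \eqref{eq:collapse} throughout $A$. The normalization of \citet{you26} therefore lies on the boundary of the collapsing class. By part (iii), a rule that always has one solution, keeps every factor and respects units must be a volume normalization.

\subsection{Power normalizations}

In the power family we can also describe what happens between collapse and uniqueness.

\begin{theorem}[Two thresholds]\label{thm:phase}
Let $A=A_s$.
\begin{enumerate}[label=(\roman*)]
\item Every $P\in\cP$ has an optimal scale on a coordinate axis if and only if $s\ge2$. For $s>2$, all optimal scales lie on the axes.
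\item If $s<1$ and all factors are convex, then every $P\in\cP$ has exactly one optimal scale. It is the unique $a\in A_s$ satisfying
\begin{equation}\label{eq:share}
 a>0,\qquad q_j(a)=\omega_ja_j^s\quad(1\le j\le K).
\end{equation}
If $s\ge1$, then for any factors there is a law in $\cP$ for which all $K$ axis points of $A_s$ are optimal.
\item Let $1<s<2$. If the factors are complete Riemannian manifolds and $P$ has a bounded density with compact support, then every optimal scale satisfies $a>0$.
\item Let $1<s<2$, and suppose that each factor contains an isometric copy of $\R$. For every homogeneous real polynomial $Q$, the set
\[
 \{a\in A_s:Q(a_1^2,\ldots,a_K^2)=0\},
\]
if nonempty, equals $S_{A_s}(P)$ for some $P\in\cP$. In particular, $A_s$ itself and all its nonempty finite subsets occur.
\end{enumerate}
\end{theorem}

Thus the range $1<s<2$ prevents collapse for regular laws but does not guarantee identification, even in $\R\times\R$.

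\section{Why the factors must be convex}\label{sec:geometry}

Condition \eqref{eq:tak} concerns locations, and one might hope that the optimal scale stays unique without it. For Riemannian factors it does not.

\begin{theorem}[Failure on a nonconvex factor]\label{thm:geometry}
Suppose that all factors are Riemannian and at least one is not convex. For every $s<2$ and every $\omega$, there is a law in $\cP$ with three atoms that has at least two optimal scales in $A_s$, both with positive coordinates.
\end{theorem}

\begin{corollary}[Exact range of identifiability]\label{cor:exact}
Let the factors be complete connected Riemannian manifolds. Joint minimization over $\M\times A_s$ determines a unique scale for every $P\in\cP$ if and only if $s<1$ and every factor is simply connected without focal points.
\end{corollary}

The same results give a sharp local statement in positive curvature. Let the factors be closed balls of radius less than $\pi/2$ in unit spheres of dimension at least two. The transverse Hessian of the distance $r$ is $\cot r$, so such a ball is convex exactly when its diameter is at most $\pi/2$. For $s<1$, the scale is therefore identified for all laws if and only if every radius is at most $\pi/4$.

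\section{The volume-normalized median}\label{sec:volume}

In this section all factors are convex and, unless stated otherwise, $A=A_0$. For $P\in\cP$, let $a^*$ be the optimal scale. By \eqref{eq:share}, it gives factor $j$ exactly the share $\omega_j$ of the loss.

\subsection{Computation}

For $a>0$, put
\[
 J(a)=\log\frac{\varphi(a)}{N_0(a)\varphi(a^*)},\qquad
 D(a)=\sum_j\omega_j\log\frac{\omega_j}{q_j(a)},\qquad
 a_j^+=a_j\Bigl\{\frac{\omega_j}{q_j(a)}\Bigr\}^{1/2}.
\]
The optimality gap $J$ is unchanged when $a$ is multiplied by a constant, so $a^+$ may be rescaled to lie in $A_0$. One exact median computation at $a$ gives both $D(a)$ and $a^+$.

\begin{theorem}[Global linear convergence]\label{thm:alg}
For every $P\in\cP$ and every $a>0$,
\[
 \tfrac12D(a)\le J(a)\le D(a),\qquad J(a^+)\le\tfrac12J(a).
\]
The rescaled iterates converge to $a^*$ from every positive starting point.
\end{theorem}

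Hence $D$ provides a stopping rule that is accurate within a factor of two. The rate $1/2$ is the best uniform rate for this iteration. For $\varphi(a)\propto a_1+a_2$ and $\omega=(1/2,1/2)$, one step halves $t=\log(a_1/a_2)$, and $J=\log\cosh(t/2)$. The ratio of successive gaps tends to $1/2$ as $t\to\infty$.

\subsection{Consistency and asymptotic normality}

Let $P_n$ be the empirical law of $n$ independent observations from $P$, and let $(\widehat m_n,\widehat a_n)$ be a measurable joint minimizer for $P_n$. Almost surely $P_n\in\cP$ for all large $n$; otherwise the estimator may be defined arbitrarily.

\begin{proposition}[Strong consistency]\label{prop:cons}
For every $P\in\cP$, almost surely $\widehat a_n\to a^*$, the sequence $\widehat m_n$ is bounded, and all its limit points are medians of $P$ at $a^*$.
\end{proposition}

On a manifold, we use coordinates $\theta=(\xi,t)$ around a joint minimizer $(m^*,a^*)$, given by
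\[
 m_j=\exp_{m_j^*}\xi_j,\qquad a_j=a_j^*e^{t_j},\qquad \sum_j\omega_jt_j=0.
\]
Write $\rho(\theta,z)=d_a(m,z)$. For $z\ne m^*$, its gradient $\psi(z)$ at $\theta=0$ is determined by
\[
 \ip{\psi(z)}{\theta}=\frac1{d_{a^*}(m^*,z)}\sum_j(a_j^*)^2\bigl\{t_jd_j(m_j^*,z_j)^2-\ip{\log_{m_j^*}z_j}{\xi_j}\bigr\}.
\]

\begin{theorem}[Joint central limit theorem]\label{thm:clt}
Let the factors be complete simply connected manifolds without focal points. Suppose that $P\in\cP$ is not concentrated on a geodesic of $\M$. Then the joint minimizer $(m^*,a^*)$ is unique. If $R=d_{a^*}(m^*,Z)$ satisfies $E[R^2+R^{-1}]<\infty$, then $H=E[\nabla_\theta^2\rho(0,Z)]$ is finite and positive definite, and the coordinates $\widehat\theta_n$ of the estimator satisfy
\[
 \sqrt n\,\widehat\theta_n\Rightarrow N\bigl(0,\;H^{-1}\Var\{\psi(Z)\}H^{-1}\bigr).
\]
\end{theorem}

Since $\dim\M\ge2$, every law with a bounded density and a finite second moment satisfies these hypotheses. No separation, nonsingularity or Donsker assumption is needed, and the curvature may be unbounded.

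\subsection{Robustness}

Although the raw loss identifies the scale, no fixed normalization protects the scale from outliers.

\begin{proposition}[Effect of one outlier]\label{prop:outlier}
Let $A$ be any normalization and let $M_1$ be unbounded. In a sample whose empirical law lies in $\cP$, send the first coordinate of one observation to infinity. Then the first coordinate of every optimal scale tends to $\inf_{a\in A}a_1$.
\end{proposition}

For each power normalization this gives $a_1/\max_ja_j\to0$. We therefore let $A$ depend on the data through the radial scales of \citet{you26}. Let $\widehat p_j$ be a marginal sample median, selected by a rule that does not depend on units. Let $\widehat\sigma_j$ be the $\lceil n/2\rceil$th smallest distance from $\widehat p_j$ to the $j$th coordinates of the observations. For $\Lambda>1$, define
\[
 \widehat A=\{a\in A_0:a_i\widehat\sigma_i\le\Lambda a_j\widehat\sigma_j\text{ for all }i,j\}.
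\]

\begin{theorem}[Uniqueness with high breakdown]\label{thm:robust}
If all $\widehat\sigma_j>0$, joint minimization of the empirical loss over $\M\times\widehat A$ gives a unique scale, and this scale is unit equivariant. Suppose that the $n$ observations have distinct coordinates in each factor. If at most $\lceil n/2\rceil-2$ of them are replaced arbitrarily and $\widehat A$ is recomputed, all joint minimizers remain in a fixed compact subset of $\M\times A_0$.
\end{theorem}

The constrained scale equals $\widehat a_n$ whenever $\widehat a_n\in\widehat A$. So the limit law in Theorem~\ref{thm:clt} carries over if $\widehat\sigma_j\to\sigma_j>0$ in probability and $a_i^*\sigma_i<\Lambda a_j^*\sigma_j$ for all $i,j$. The constraint does not bound the influence function, because $\psi$ grows linearly. In that respect the calibrated and balanced estimators of \citet{you26} keep an advantage.

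\section{An exact example}\label{sec:example}

The first simulation design of \citet{you26} can be solved in closed form once its small Gaussian noise is removed. The law on $\R^2\times\R^2$ has mass $0.45$ at the origin, mass $0.30$ at distance $4$ along the first factor, and mass $0.25$ at distance $3$ along the second. The directions to the last two atoms are orthogonal for every $a>0$, and $(0.30^2+0.25^2)^{1/2}<0.45$. Hence the origin is always a median, and
\[
 \varphi(a)=1.2\,a_1+0.75\,a_2.
\]
Take $\omega=(1/2,1/2)$. For every $s\ge1$ the optimal scale has $a_1=0$, in agreement with the left endpoint selected in those simulations at $s=2$. For $s<1$, equation \eqref{eq:share} gives
\[
 a_1/a_2=(5/8)^{1/(1-s)}.
\]
This ratio tends to zero as $s\uparrow1$. At $s=0$ it equals $5/8$, so \eqref{eq:intro} is minimized at $\alpha=50/89$.

\section{Conclusion}\label{sec:conclusion}

Boundary collapse is a property of the normalization, and \eqref{eq:collapse} says exactly when it occurs for all laws. On convex factors, the raw median loss identifies the scale for all laws exactly when it does so for laws with linear profiles. Keeping every factor and respecting units then leaves only the volume normalizations. For power normalizations on Riemannian factors, the convexity assumption cannot be weakened.

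Two questions remain. Theorem~\ref{thm:geometry} rules out uniqueness for all laws on spheres and other nonconvex manifolds, but concentration conditions on the law may restore it. Such a result would be useful for the Bures--Wasserstein geometry, which our uniqueness theorems do not cover. Also, the scale is consistent even when the median is not unique, and we have not determined its rate of convergence in that case.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:extreme}.}
Monotonicity and homogeneity are inherited from $d_a$. Jensen's inequality for the Euclidean norm gives the lower bound. The upper bound follows by evaluating $d_a\le\sum_ja_jd_j$ at the marginal medians. As an infimum of continuous functions, $\varphi$ is upper semicontinuous. If $a^k\to a$ and $0<\eps<1$, then eventually $a^k\ge(1-\eps)a$, so $\varphi(a^k)\ge(1-\eps)\varphi(a)$. Thus $\varphi$ is continuous, and the lower bound makes its sublevel sets compact.

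Given $c>0$, choose $\delta>0$ and $o,x\in\M$ with $d_j(o_j,x_j)=\delta c_j$ for all $j$. By the triangle inequality, the uniform law on $\{o,x\}$ has profile $\frac\delta2(\sum_jc_j^2a_j^2)^{1/2}$. Next let $x^{(j)}$ be $o$ with its $j$th coordinate replaced by $x_j$. Put mass $1/2$ at $o$ and mass $1/(2K)$ at each $x^{(j)}$. Then
\[
 F_a(m)=\frac1{2K}\sum_j\{d_a(m,o)+d_a(m,x^{(j)})\}\ge\frac\delta{2K}\ip ca,
\]
with equality at $m=o$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:two}.}
Let $m$ be the median used to define $q(a)$. Since $d_b=0$ whenever $d_a=0$, the Cauchy--Schwarz inequality gives
\[
 \varphi(b)^2\le F_b(m)^2\le F_a(m)\,E\left[\frac{d_b(m,Z)^2}{d_a(m,Z)}\right]
 =\varphi(a)^2\sum_jq_j(a)\frac{b_j^2}{a_j^2}.
\]

Now let the factors be convex. For any scales $b,b'$ and any $m,m'\in\M$, condition \eqref{eq:tak} provides $m''\in\M$ with
\[
 (b_j+b_j')d_j(m_j'',x)\le b_jd_j(m_j,x)+b_j'd_j(m_j',x)
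\]
for all $j$ and $x\in M_j$. If $b_j+b_j'=0$, any $m''_j$ will do. Minkowski's inequality yields $d_{b+b'}(m'',z)\le d_b(m,z)+d_{b'}(m',z)$. Taking expectations and minima shows that $\varphi$ is subadditive. Together with Lemma~\ref{lem:extreme}, this shows that its extension is a norm.

Let $g$ be a subgradient at $a$. As a function of the coordinates $b_j$ with $a_j>0$, the affine function $\varphi(a)+\ip g{b-a}$ lies below the smooth upper bound for $\varphi(b)$ given by \eqref{eq:upper}, and touches it at $a$. Their partial derivatives agree there, so $g_j=\varphi(a)q_j(a)/a_j$. The subgradient inequality is now \eqref{eq:lower}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
(i) Under \eqref{eq:collapse}, some $\lambda_j$ is finite, and \eqref{eq:extreme} gives
\begin{equation}\label{eq:axis}
 \varphi(a)^2\ge\min_i(\lambda_ic_i)^2\sum_ja_j^2/\lambda_j^2\ge\min_i(\lambda_ic_i)^2,\qquad a\in A.
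\end{equation}
If $\lambda_i<\infty$, then $\lambda_ie_i\in A$ and $\varphi(\lambda_ie_i)=\lambda_ic_i$. So an axis point is optimal.

Conversely, take the lower extreme profile with $c_j=1/\lambda_j$ when $\lambda_j<\infty$, and $c_j=\eta>0$ otherwise. If an axis point is optimal, then $\sum_jc_j^2a_j^2\ge1$ on $A$. Letting $\eta\downarrow0$ gives \eqref{eq:collapse}.

(ii) The linear profiles of Lemma~\ref{lem:extreme} show that \eqref{eq:L} is necessary and that each $a[c]$ is optimal for some law. Assume \eqref{eq:L}, and put $h(c)=\ip c{a[c]}>0$. The map $c\mapsto a[c]$ is locally bounded and has a closed graph, so it is continuous on $(0,\infty)^K$. The inequalities
\[
 \ip v{a[c+v]}\le h(c+v)-h(c)\le\ip v{a[c]}
\]
then give $\nabla h(c)=a[c]$. Define
\[
 C=\{b\in\R_+^K:\ip cb\ge h(c)\text{ for all }c>0\}.
\]
This set is closed and convex, contains $A$, and does not contain $0$. If $b$ minimizes $\ip c\cdot$ on $C$ for some $c>0$, the nonnegative function $c'\mapsto\ip{c'}b-h(c')$ vanishes at $c$. Its gradient vanishes there too, so $b=a[c]$.

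Fix $P\in\cP$. The minimizers of $\varphi$ on $C$ form a nonempty convex set. By averaging, we can choose a minimizer $b$ whose support contains the support of every other minimizer. A finite convex function minimized over a convex set has a subgradient $g$ at the minimizer with
\[
 \ip g{b'-b}\ge0\qquad\text{for all }b'\in C
\]
\citep[Theorem~27.4]{roc70}. By Proposition~\ref{prop:two}, $g_j>0$ when $b_j>0$. Put $c_j=g_j$ for those indices and $c_j=\max\{g_j,1\}$ for the others. Then $c>0$ and $\ip c{b'-b}\ge\ip g{b'-b}\ge0$ on $C$, so $b=a[c]\in A$. If $b'$ is another minimizer of $\varphi$ on $C$, the choice of $b$ gives
\[
 0=\varphi(b')-\varphi(b)\ge\ip g{b'-b}=\ip c{b'-b}.
\]
Hence $b'=a[c]$ as well. The unique minimizer on $C$ lies in $A$, so it is the unique minimizer on $A$.

(iii) A change of units replaces $\varphi(a)$ by $\varphi(ua)$. Apply equivariance to a law whose profile is proportional to $\ip\one a$. It shows that $u\,a[u]$ is proportional to $a[\one]$ for every $u>0$. With $\omega=a[\one]/h(\one)$, this reads $u_j\partial_jh(u)=\omega_jh(u)$. Integration gives
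\[
 h(u)=h(\one)N_0(u),\qquad a[u]=h(\one)N_0(u)\,\omega/u.
\]
Set $t=h(\one)N_0(\omega)$. Every $a\in tA_0$ equals $a[\omega/a]$ and so belongs to $A$. Suppose that some $b\in A$ has $N_0(b)<t$. Then $b+r\one\in tA_0$ for some $r>0$. This point equals some $a[u]$, which contradicts $\ip ub<\ip u{b+r\one}$.

Conversely, the two inclusions and homogeneity give $S_A(P)=tS_{A_0}(P)$. The optimal ray minimizes $\varphi/N_0$, and equivariance follows from $N_0(ua)=N_0(u)N_0(a)$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:phase}.}
(i) For $s\le0$, the set $A_s$ has no axis points. For $s>0$ we have $\lambda_j=\omega_j^{-1/s}$, and the sum in \eqref{eq:collapse} is $\sum_j(\omega_ja_j^s)^{2/s}$. The numbers $\omega_ja_j^s$ add to one. Off the axes, the sum is therefore less than, equal to or greater than one according as $s<2$, $s=2$ or $s>2$. Apply Theorem~\ref{thm:main}(i) and \eqref{eq:axis}.

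(ii) Let $s<1$ and $a,b\in A_s$ with $a>0$. The power mean of order $s$ of $b/a$, with weights $\omega_ja_j^s$, equals one. The power mean inequality gives
\begin{equation}\label{eq:pm}
 \sum_j\omega_ja_j^s\,\frac{b_j}{a_j}\ge1,\qquad\text{with equality only if }b=a.
\end{equation}
Given $c>0$, choose $a\in A_s$ with $a_j\propto(\omega_j/c_j)^{1/(1-s)}$. Then $c_j\propto\omega_ja_j^{s-1}$, so \eqref{eq:pm} proves \eqref{eq:L} with $a[c]=a>0$. By Theorem~\ref{thm:main}(ii), the optimal scale is unique and positive. It is a critical point of $\log\varphi-\log N_s$, which is \eqref{eq:share}. Conversely, \eqref{eq:share}, \eqref{eq:lower} and \eqref{eq:pm} imply optimality.

For $s\ge1$, take the linear profile with $c_j=\omega_j^{1/s}$. On $A_s$ we have $\ip ca\ge N_s(a)=1$, with equality at all axis points.

(iii) Let $a\in A_s$ have $a_j=0$, let $m$ be a median at $a$, and put $R=d_a(m,Z)$. Choose $\kappa\in(s-1,1)$. Some $a_i$ is positive, $R\ge a_id_i(m_i,Z_i)$, and $Z_i$ has a bounded density. Hence $E[R^{-\kappa}]<\infty$. For $x\ge0$,
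\[
 (R^2+x^2)^{1/2}-R\le\min\{x,x^2/R\}\le x^{1+\kappa}R^{-\kappa}.
\]
Since $d_j(m_j,Z_j)$ is bounded, $\varphi(a+\tau e_j)\le\varphi(a)+O(\tau^{1+\kappa})$ as $\tau\downarrow0$. On the other hand, $N_s(a+\tau e_j)=(1+\omega_j\tau^s)^{1/s}$ and $s<1+\kappa$. So $\varphi/N_s$ is smaller at $a+\tau e_j$ than at $a$ for small $\tau>0$, and $a$ is not optimal.

(iv) Identify a line in each factor with $\R$. Let $T$ be a random vector in $(0,\infty)^K$ with $E\sqrt{T_j}<\infty$ for all $j$. Let $Z=\pm(\sqrt{T_1},\ldots,\sqrt{T_K})$, with an independent fair sign. Its law lies in $\cP$. Since $d_a(m,z)+d_a(m,-z)\ge2d_a(0,z)$, the origin is a median at every scale. With $w=(a_1^2,\ldots,a_K^2)$, we get $\varphi(a)=E[\ip wT^{1/2}]$.

First take independent positive stable variables with $E[e^{-xT_j}]=\exp(-\omega_jx^{s/2})$. They have continuous positive densities on $(0,\infty)$ and finite moments of all positive orders below $s/2$ \citep{zol86}, including order $1/2$. Let $f$ be their joint density. For $a\in A_s$, the Laplace transform of $\ip wT$ is $\exp(-x^{s/2})$. So $\varphi$ equals a constant $\varphi_0$ on $A_s$, which settles the case $Q=0$.

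Otherwise $Q$ is nonconstant. Put $k=2\deg Q$ and $\gamma=\prod_{i=0}^{k-1}(\frac12-i)\ne0$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,\infty)^K$, and let $Q^2(\partial)$ be the differential operator associated with $Q^2$. For small $\eta>0$, the function $f+\eta\gamma^{-1}Q^2(\partial)\chi$ is nonnegative, and its integral is one. Use it as the density of $T$. Since $k$ is even, integration by parts gives
\[
 \varphi(a)=\varphi_0+\eta\,Q(w)^2\int\ip wu^{1/2-k}\chi(u)\,du,\qquad a\in A_s.
\]
The integral is positive, so the minimizers are exactly the scales with $Q(w)=0$. For a finite set of scales with squared coordinates $w^{(1)},\ldots,w^{(r)}$, take $Q(w)=\prod_i\{|w|^2|w^{(i)}|^2-\ip w{w^{(i)}}^2\}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:geometry}.}
We use two heavy atoms to hold the median near a segment, and a light atom to push it to the ends of that segment. Assume that $M_1$ is not convex.

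\emph{Step 1: a segment on which a distance function exceeds its chord.}
There are $x\in M_1$ and a unit-speed minimizing geodesic $\gamma$ in $M_1$ such that $g(t)=d_1(\gamma(t),x)$ is not convex. Since convexity is local, we may take $\gamma$ shorter than the ambient injectivity radius at each of its points. The graph of $g$ passes strictly above one of its chords. Restrict to the interval of this chord, and choose $\beta\ne0$ close to its slope. Then the maximum of $u(t)=g(t)-\beta t$ exceeds both endpoint values.

The function $u$ is Lipschitz, so the set where $u'$ vanishes or does not exist has an image of measure zero. Choose a level outside this image, above both endpoint values and below the maximum. Take a component of the set where $u$ exceeds this level, and translate it to $(0,L)$. Then $u'(0)>0>u'(L)$. With $\ell(t)=g(0)+\beta t$, there is $\tau>0$ such that
\begin{equation}\label{eq:tent}
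 g(t)\ge\ell(t)+\tau\min\{t,L-t\}\quad(0\le t\le L),\qquad g(L)=\ell(L).
\end{equation}
Moreover $\ell\ge0$ on $[0,L]$. As $g$ is $1$-Lipschitz and $g'(0)>\beta>g'(L)$, we have $0<|\beta|<1$.

\emph{Step 2: the three atoms.}
For each $j\ge2$, identify a geodesic segment in $M_j$ with $[0,\delta\max_{[0,L]}\ell]$. Take $\delta>0$ so small that each segment is shorter than the ambient injectivity radius along it. Define
\[
 \Gamma(t)=(\gamma(t),\delta\ell(t),\ldots,\delta\ell(t)),\qquad
 z=\Gamma(0),\quad z'=\Gamma(L),\quad y=(x,0,\ldots,0).
\]
For every $a>0$, the curve $\Gamma$ is the unique minimizing geodesic from $z$ to $z'$. Put
\[
 \bar a^2=\delta^2\sum_{j\ge2}a_j^2,\qquad V(a)=(a_1^2+\beta^2\bar a^2)^{1/2},\qquad W(a)=(a_1^2+\bar a^2)^{1/2}.
\]
Then $d_a(\Gamma(t),z)=tV(a)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 d_a(\Gamma(t),y)=\{a_1^2g(t)^2+\bar a^2\ell(t)^2\}^{1/2}\ge W(a)\ell(t)+\frac{a_1^2}{W(a)}\{g(t)-\ell(t)\},
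\end{equation}
with equality at $t=0$ and $t=L$.

Give $z,z',y$ the masses $1-\eps\kappa$, $1$ and $\eps$, where $\kappa$ is bounded and $\eps>0$ is small. After division by the total mass this is a law in $\cP$, since $z_j\ne z'_j$ for all $j$. The division does not affect minimizers, and we omit it. The loss is
\[
 F_a(m)=LV(a)+G_a(m)+\eps\,v_{a,\kappa}(m),
\]
where
\[
 G_a(m)=d_a(m,z)+d_a(m,z')-LV(a)\ge0,\qquad v_{a,\kappa}(m)=d_a(m,y)-\kappa d_a(m,z).
\]
With $\Delta(a,\kappa)=\beta W(a)-\kappa V(a)$, we have
\begin{equation}\label{eq:diff}
 F_a(z')-F_a(z)=\eps L\Delta(a,\kappa).
\end{equation}
The function $V^2$ is linear in the $a_j^2$, with positive coefficients. Since $s/2<1$, the verification of \eqref{eq:L} after \eqref{eq:pm} shows that $V$ has a unique minimizer $a^0$ on $A_s$, and that $a^0>0$. Put $\kappa_0=\beta W(a^0)/V(a^0)$, so that $\Delta(a^0,\kappa_0)=0$. By \eqref{eq:tent} and \eqref{eq:cs}, there is $\tau'>0$ such that, for $a$ near $a^0$,
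\begin{equation}\label{eq:v}
 v_{a,\kappa}(\Gamma(t))\ge v_{a,\kappa}(z)+t\Delta(a,\kappa)+\tau'\min\{t,L-t\},
\end{equation}
with equality at $t=0$ and $t=L$.

\emph{Step 3: if $(a,\kappa,\eps)$ is near $(a^0,\kappa_0,0)$ and $\eps>0$, every median is $z$ or $z'$.}
Otherwise there are $(a^k,\kappa_k,\eps_k)\to(a^0,\kappa_0,0)$ with $\eps_k>0$ and medians $m^k\notin\{z,z'\}$. Write $G_k=G_{a^k}$ and $v_k=v_{a^k,\kappa_k}$. The $v_k$ are uniformly Lipschitz. Comparing $m^k$ with either point $\zeta\in\{z,z'\}$ gives
\begin{equation}\label{eq:compare}
 v_k(m^k)\le v_k(\zeta),\qquad G_k(m^k)\le C\eps_kd_{a^k}(m^k,\zeta).
\end{equation}
Since $G_a(m)\ge2d_a(m,z)-2LV(a)$, the sequence $m^k$ is bounded. A subsequence converges to a zero of $G_{a^0}$, that is, to a point of $\Gamma$. By \eqref{eq:v} and the first inequality in \eqref{eq:compare}, this point is an endpoint $\zeta$.

Let $r_k=d_{a^k}(m^k,\zeta)$, so that $0<r_k\to0$. Let $\widetilde m^k$ be the point of $\Gamma$ at the same distance from $\zeta$. Let $\vartheta_k$ be the angle at $\zeta$ between the geodesics to $m^k$ and $\widetilde m^k$, in the metric with scale $a^k$. The distance to the other endpoint is smooth in $(a,m)$ near $(a^0,\zeta)$. The first variation formula therefore gives
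\[
 G_k(m^k)=r_k(1-\cos\vartheta_k)+O(r_k^2).
\]
By \eqref{eq:compare}, $\vartheta_k\to0$. The exponential map at $\zeta$ does not depend on $a$, so $d_{a^k}(m^k,\widetilde m^k)=o(r_k)$. Using \eqref{eq:v}, its equality cases and $\Delta(a^k,\kappa_k)\to0$, we obtain
\[
 v_k(m^k)-v_k(\zeta)=v_k(\widetilde m^k)-v_k(\zeta)+o(r_k)\ge\{\tau'/V(a^0)-o(1)\}r_k.
\]
The right side is eventually positive, contrary to \eqref{eq:compare}.

\emph{Step 4: a tie between different scales.}
The triangle inequality and evaluation at $z$ give
\[
 (1-\eps|\kappa|)LV(a)\le\varphi(a)\le LV(a)+\eps\ell(0)W(a).
\]
Also $W\le V/|\beta|$. Thus, as $\eps\downarrow0$, all optimal scales tend to $a^0$, uniformly for bounded $\kappa$. Fix a small $\eta>0$, and then a sufficiently small $\eps>0$. By Step~3, whenever $|\kappa-\kappa_0|\le\eta$, every joint minimizer $(m,a)$ satisfies
\[
 m\in\{z,z'\},\qquad a>0,\qquad|\beta W(a)/V(a)-\kappa_0|<\eta.
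\]
By \eqref{eq:diff}, its location is $z$ for $\kappa=\kappa_0-\eta$ and $z'$ for $\kappa=\kappa_0+\eta$. Both $\min_{A_s}F_a(z)$ and $\min_{A_s}F_a(z')$ are continuous in $\kappa$, so they take a common value $\varphi_*$ at some intermediate $\kappa$. For this $\kappa$ there are joint minimizers $(z,a)$ and $(z',a')$.

Suppose that $a=a'$. The smooth functions $b\mapsto F_b(z)-\varphi_*N_s(b)$ and $b\mapsto F_b(z')-\varphi_*N_s(b)$ are nonnegative on $(0,\infty)^K$ and vanish at $a$. By \eqref{eq:diff}, the gradient of $\Delta(\cdot,\kappa)$ vanishes at $a$. Its first two coordinates give
\[
 \frac\beta{W(a)}=\frac\kappa{V(a)},\qquad\frac\beta{W(a)}=\frac{\kappa\beta^2}{V(a)}.
\]
This is impossible for $0<|\beta|<1$. Hence $a\ne a'$.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:exact}.}
Combine Theorems~\ref{thm:phase}(ii) and~\ref{thm:geometry} with the description of convex complete manifolds in Section~\ref{sec:convex}.

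\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:alg}.}
By \eqref{eq:upper}, $\varphi(a^+)\le\varphi(a)$. Also $\log N_0(a^+)=\log N_0(a)+D(a)/2$. Hence
\[
 0\le J(a^+)\le J(a)-D(a)/2.
\]
By \eqref{eq:lower} and concavity of the logarithm,
\[
 \log\frac{\varphi(a^*)}{\varphi(a)}\ge\sum_j\omega_j\log\frac{q_j(a)a_j^*}{\omega_ja_j}=-D(a)-\log N_0(a).
\]
This says $J(a)\le D(a)$, and the stated inequalities follow. The iterates converge because $\varphi$ is continuous, has compact sublevel sets and has a unique minimizer on $A_0$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:cons}.}
Let $\delta_n$ be the $1$-Wasserstein distance between $P_n$ and $P$ for the metric $d_\one$. Almost surely $P_n\to P$ weakly and the first moments converge, which is equivalent to $\delta_n\to0$ \citep[Theorem~6.9]{vil09}. Let $F_{n,a}$ be the empirical loss. The function $d_a(m,\cdot)$ has Lipschitz constant at most $\max_ja_j$, so \eqref{eq:extreme} gives
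\[
 \sup_m|F_{n,a}(m)-F_a(m)|\le\delta_n\max_ja_j\le\frac{\delta_n}{\min_jc_j}\,\varphi(a).
\]
Thus $F_{n,a}(m)/F_a(m)\to1$ uniformly on $\M\times A_0$, and $F_{\widehat a_n}(\widehat m_n)\to\varphi(a^*)$. In particular $\varphi(\widehat a_n)\to\varphi(a^*)$, so $\widehat a_n\to a^*>0$. For a fixed $o\in\M$, the bound $F_a(m)\ge d_a(m,o)-F_a(o)$ shows that $\widehat m_n$ is bounded. Continuity of $(m,a)\mapsto F_a(m)$ gives the last assertion.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:clt}.}
The squared distance $d_{a^*}(\cdot,z)^2$ has positive definite Hessian, so \eqref{eq:hess} holds on $(\M,d_{a^*})$. Along a complete geodesic, $d_{a^*}(\cdot,z)$ is convex, and it is strictly convex if $z$ is off that geodesic. Hence $F_{a^*}$ is strictly convex and $m^*$ is unique.

We next bound derivatives for $\theta$ in a small ball around $0$. For $m_j$ in a fixed compact set and any $x\in M_j$, we claim that
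\[
 \|\nabla^2d_j(\cdot,x)^2\|\le C\{1+d_j(m_j,x)\}\qquad\text{at }m_j.
\]
If $d_j(m_j,x)\le1$, this follows from smoothness and compactness. Otherwise let $x'$ be the point at distance one from $m_j$ on the geodesic to $x$. The function $d_j(\cdot,x')-d_j(\cdot,x)$ has a minimum at $m_j$. So $0\le\nabla^2d_j(\cdot,x)\le\nabla^2d_j(\cdot,x')$ there. The last Hessian is bounded by compactness, which proves the claim.

Differentiating $\rho^2=\sum_ja_j^2d_j^2$ gives $\|\nabla_\theta\rho^2\|\le C(\rho+\rho^2)$ and $\|\nabla_\theta^2\rho^2\|\le C(1+\rho^2)$. Wherever $\rho>0$, it follows that
\[
 \|\nabla_\theta\rho\|\le C(1+\rho),\qquad\|\nabla_\theta^2\rho\|\le C(\rho+\rho^{-1}).
\]
So $H$ is finite, and $\rho(\cdot,Z)$ is Lipschitz on the ball with the square-integrable constant $C(1+R)$. Moreover,
\[
 |\rho(\theta,Z)-\rho(0,Z)-\ip{\psi(Z)}\theta|\le C|\theta|^2(R+R^{-1}).
\]
Indeed, if $R\ge C_0|\theta|$ for a large constant $C_0$, then $\rho$ is comparable to $R$ on the segment $[0,\theta]$, and the second derivative bound applies. If $R<C_0|\theta|$, the Lipschitz bound applies. Since $R>0$ almost surely, dominated convergence yields
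\begin{equation}\label{eq:taylor}
 E[\rho(\theta,Z)]=\varphi(a^*)+\tfrac12\ip\theta{H\theta}+o(|\theta|^2).
\end{equation}
The linear term vanishes because $0$ is a minimizer.

By \eqref{eq:lower} and $q(a^*)=\omega$, we have $E[\rho(\theta,Z)]\ge\varphi(a^*)\sum_j\omega_je^{t_j}$. Comparing with \eqref{eq:taylor} and using $\sum_j\omega_jt_j=0$ gives
\[
 \ip\theta{H\theta}\ge\varphi(a^*)\sum_j\omega_jt_j^2.
\]
Suppose the left side is zero. Then $t=0$, and $E[\nabla^2d_{a^*}(\cdot,Z)(\xi,\xi)]=0$ at $m^*$. If $\xi\ne0$, then by \eqref{eq:hess} the point $Z$ lies almost surely on the geodesic through $m^*$ with direction $\xi$, which is excluded. Thus $H$ is positive definite.

Theorem~5.23 of \citet{vdv98} states that a consistent minimizer of an empirical criterion has the asserted normal limit under three conditions. The criterion must be almost surely differentiable at the true parameter. It must be locally Lipschitz with a square-integrable constant. Its expectation must have a second-order expansion with nonsingular Hessian. We have checked all three, and Proposition~\ref{prop:cons} gives consistency.

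\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:outlier}.}
Let $o$ be an observation that stays fixed, and let $r\to\infty$ be the distance from $o_1$ to the moving coordinate. The triangle inequality gives $n\varphi(a)\ge a_1r$ for every $a$. For fixed $b\in A$, evaluation at $o$ gives $n\varphi(b)\le b_1r+C_b$, with $C_b$ independent of $r$. Every optimal scale therefore has $a_1\le b_1+C_b/r$. Let $r\to\infty$ and take the infimum over $b$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:robust}.}
If all $\widehat\sigma_j>0$, the empirical law lies in $\cP$, and $\widehat A$ is the nonempty compact intersection of $A_0$ with a convex cone. Suppose that two distinct points minimize $\ip c\cdot$ on $\widehat A$ for some $c>0$. Their midpoint $b$ lies in the cone, and $N_0(b)>1$ by the arithmetic--geometric mean inequality. Then $b/N_0(b)\in\widehat A$ has a smaller value, a contradiction. So \eqref{eq:L} holds, and Theorem~\ref{thm:main}(ii) gives uniqueness. A change of units multiplies $\widehat\sigma_j$ by $u_j$. The map $a\mapsto N_0(u)a/u$ takes the old set $\widehat A$ onto the new one and multiplies the loss by $N_0(u)$, which proves equivariance.

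Now replace $k\le\lceil n/2\rceil-2$ observations. We use the usual breakdown argument for medians \citep{lr91}. In any metric $d$, suppose that the retained observations lie within distance $r$ of a point $o$. Moving the center from $o$ to $m$ increases the total distance by at least $(n-k)\{d(m,o)-2r\}-k\,d(m,o)$. Hence every median satisfies
\begin{equation}\label{eq:bd}
 d(m,o)\le\frac{2r(n-k)}{n-2k}.
\end{equation}
Applied in each factor, \eqref{eq:bd} bounds $\widehat p_j$ uniformly over all replacements. Since $n-k\ge\lceil n/2\rceil$, it also bounds $\widehat\sigma_j$ above. The closed ball of radius $\widehat\sigma_j$ about $\widehat p_j$ contains the $j$th coordinates of at least $k+2$ observations, and hence of two retained ones. So $\widehat\sigma_j$ is at least half the smallest distance between the original $j$th coordinates. All ratios $a_i/a_j$ on $\widehat A$ are thus uniformly bounded, and $\widehat A$ stays in a fixed compact subset of $A_0$. On that subset the metrics $d_a$ are uniformly equivalent, so \eqref{eq:bd} with $d=d_a$ bounds the location.

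\begin{thebibliography}{99}
\small
\bibitem[Bretagnolle et~al.(1966)]{bdk66}
Bretagnolle, J., Dacunha-Castelle, D. and Krivine, J.-L. (1966). Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e B} 2, 231--259.

\bibitem[Cohen and Peng(2015)]{cp15}
Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{Proc. 47th ACM Symposium on Theory of Computing}, 183--192.

\bibitem[de Amorim and Makarenkov(2026)]{am26}
de Amorim, R. C. and Makarenkov, V. (2026). Cluster-adaptive feature extraction and its theoretical foundation with Minkowski weighted $k$-means. arXiv:2603.25958.

\bibitem[Dibble(2017)]{dib17}
Dibble, J. (2017). The convexity radius of a Riemannian manifold. \emph{Asian J. Math.} 21, 169--174. arXiv:1412.0341.

\bibitem[Fletcher et~al.(2009)]{fvj09}
Fletcher, P. T., Venkatasubramanian, S. and Joshi, S. (2009). The geometric median on Riemannian manifolds with application to robust atlas estimation. \emph{NeuroImage} 45, S143--S152.

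\bibitem[Gulliver(1975)]{gul75}
Gulliver, R. (1975). On the variety of manifolds without conjugate points. \emph{Trans. Amer. Math. Soc.} 210, 185--201.

\bibitem[Huang et~al.(2005)]{hnrl05}
Huang, J. Z., Ng, M. K., Rong, H. and Li, Z. (2005). Automated variable weighting in $k$-means type clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 27, 657--668.

\bibitem[Lewis(1978)]{lewis78}
Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 207--212.

\bibitem[Lopuha\"a and Rousseeuw(1991)]{lr91}
Lopuha\"a, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Ann. Statist.} 19, 229--248.

\bibitem[Lozanovskii(1969)]{loz69}
Lozanovskii, G. Ya. (1969). On some Banach lattices. \emph{Siberian Math. J.} 10, 419--431.

\bibitem[Park and You(2026)]{py26}
Park, J. and You, K. (2026). Geometric medians on product manifolds.

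\bibitem[Pratt(1981)]{pratt81}
Pratt, J. W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.

\bibitem[Rockafellar(1970)]{roc70}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Roelant and Van Aelst(2007)]{rv07}
Roelant, E. and Van Aelst, S. (2007). An $L_1$-type estimator of multivariate location and shape. \emph{Stat. Methods Appl.} 15, 381--393.

\bibitem[Takahashi(1970)]{tak70}
Takahashi, W. (1970). A convexity in metric space and nonexpansive mappings, I. \emph{Kodai Math. Sem. Rep.} 22, 142--149.

\bibitem[van der Vaart(1998)]{vdv98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Villani(2009)]{vil09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[You(2026)]{you26}
You, K. (2026). Scale selection for geometric medians on product manifolds. arXiv:2605.08001.

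\bibitem[Zolotarev(1986)]{zol86}
Zolotarev, V. M. (1986). \emph{One-Dimensional Stable Distributions}. American Mathematical Society.
\end{thebibliography}

\end{document}
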